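# Concentration of Measure in the Sherali-Adams System: High-Dimensional Borsuk Graphs Fool Vertex Cover LPs for Θ(1/δ) Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Benabbas, Georgiou and Magen showed that the Borsuk graph with parameter $\delta$, which has vector chromatic number $2+O(\delta)$, looks like a nearly perfect matching to $\Omega(1/\delta)$ levels of the Sherali-Adams system for VERTEX COVER. We prove the converse for all $0<\delta\le 1/4$. Once the level and the dimension exceed $\mathrm{poly}(1/\epsilon)/\delta$, the Sherali-Adams LP certifies that every vertex cover has measure at least $1-\epsilon$. An argument based on small subgraphs would need exponentially more levels. For $t$ above an absolute constant and dimension at least $t$, we show that the level-$t$ value is $1/2+\Theta(\min\{1,\sqrt{\delta t}\})$. The method also applies to Frankl-Rödl graphs: $\log_2 n$ levels of the LP solve the standard $n$-vertex SDP gap instances to within a factor $1+o(1)$.

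In the other direction, we show that the level-$t$ Sherali-Adams SDP has value at most $1/2+O(\sqrt{\delta t})$ on every graph of strict vector chromatic number $2+O(\delta)$. This proves a conjecture of Benabbas, Georgiou and Magen, and gives an integrality gap of $2-O(\sqrt t\,\log\log n/\sqrt{\log n})$.

## 1 Introduction

The VERTEX COVER problem asks for a smallest set of vertices that meets all edges of a graph. A factor of 2 is easy to achieve, and Karakostas [Kar09] obtained $2-\Omega(1/\sqrt{\log n})$ by semidefinite programming. Dinur and Safra [DS05] proved NP-hardness of the factor 1.36, and Khot and Regev [KR08] reached $2-\epsilon$ under the Unique Games Conjecture. Recent preprints [Ope26a, Ope26b] announce proofs of that conjecture and of NP-hardness for every fixed factor below 2.

Much of our understanding of relaxations for this problem comes from one geometric family. The Borsuk graph $B^m_\delta$ joins two points of $S^{m-1}$ when their inner product is at most $-1+2\delta$. The *strict* Borsuk graph keeps only the pairs with equality, and the Frankl-Rödl graph is its analogue on the hypercube. In high dimension, concentration of measure forces a vertex cover to contain almost everything, yet relaxations tend to report that half the vertices suffice. This is the source of the gaps in [GK98, Cha02, GMPT07, HMM08].

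Write $\mathrm{SA}_t(G)$ for the value of the level-$t$ Sherali-Adams LP [SA90], as a fraction of the vertex set. Benabbas, Georgiou and Magen [BGM10] observed that any $t$ points lie in a $t$-dimensional space, where concentration is weak. They deduced that $\mathrm{SA}_t(B^m_\delta)\le 1/2+O(\sqrt{\delta t})$. How long do these graphs really fool the system?

One might expect the answer to be exponential in $1/\delta$, since $t$ points nearly fit in $O(\log t)$ dimensions. Indeed, given $k$ vertices of $B^m_\delta$, draw a Gaussian vector $w$, take the vertices with $w\cdot x\le 2\sqrt{\delta\ln k}$, and add both ends of every uncovered edge. Each vertex is taken with probability at most $1/2+O(\sqrt{\delta\log k})+1/k$. So all subgraphs on $\exp(o(1/\delta))$ vertices have covers of about half their size. Our main result is that the LP nevertheless detects concentration after only $O(1/\delta)$ levels.

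**Theorem 1.1.** *For every $\epsilon\in(0,1/2)$ there is $C=\mathrm{poly}(1/\epsilon)$ with the following property. If $0<\delta\le 1/4$ and $t,m\ge C/\delta$, then $\mathrm{SA}_t(B^m_\delta)\ge 1-\epsilon$. The same holds for the strict Borsuk graph.*

Below this threshold, the solution of [BGM10] is optimal up to the constant in its excess over $1/2$.

**Theorem 1.2.** *There is an absolute constant $t_0$ such that for $0<\delta\le1/4$ and $m\ge t\ge t_0$,*
$$\mathrm{SA}_t(B^m_\delta)=\tfrac12+\Theta\big(\min\{1,\sqrt{\delta t}\}\big).$$

The statements about $B^m_\delta$ pass to fine finite discretizations (Section 3). For the Frankl-Rödl graph $G^m_\gamma$ we prove the following.

**Theorem 1.3.** *For every $\epsilon\in(0,1/2)$ there is $C$ with the following property. If $0<\gamma\le1/2$, the number $(1-\gamma)m$ is an even integer, and $t,m\ge C/\gamma^2$, then $\mathrm{SA}_t(G^m_\gamma)\ge1-\epsilon$.*

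The standard gap instances have $n=2^m$ and $\gamma=\Theta(\sqrt{\log m/m})$. On them, $O_\epsilon(\log n/\log\log n)$ levels give value at least $1-\epsilon$, and $\log_2 n$ levels give integrality gap $1+o(1)$. No semidefinite constraint is used.

We next ask how much such a constraint helps. Let $\mathrm{SA}^+_t$ denote the value of the level-$t$ Sherali-Adams SDP. Gaps of $2-\epsilon$ were given for level 5 in [BGM10] and for level 6 in [BCGM11]. Conjecture 8.3 of [BGM10] asks for a gap of $2-o(1)$ at level $(\sqrt{\log n/\log\log n})^{1-\epsilon_0}$, for each fixed $\epsilon_0>0$.

**Theorem 1.4.** *Let $\delta>0$, and suppose the vertices of $G$ can be given unit vectors with $u_i\cdot u_j=-1+2\delta$ on every edge. Then $\mathrm{SA}^+_t(G)\le 1/2+O(\sqrt{\delta t})$ for every $t\ge2$.*

On the standard Frankl-Rödl instances this gives a gap of $2-o(1)$ for all $t=o(\sqrt{\log n/\log\log n})$, which proves the conjecture. Together with Theorem 1.1, it shows that on strict Borsuk graphs of large dimension, both systems move from value near $1/2$ to value near $1$ at level $\Theta(1/\delta)$. Another choice of instance gives a better rate.

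**Theorem 1.5.** *For all large $n$ there is a graph on at most $n$ vertices on which, for every $t\ge2$, the level-$t$ Sherali-Adams SDP has integrality gap at least $2-O(\sqrt t\,\log\log n/\sqrt{\log n})$.*

Level 3 implies the constraints of Karakostas's SDP. Hence for every fixed $t\ge3$ the worst-case gap is $2-(\log n)^{-1/2+o(1)}$.

We do not determine the exact threshold for Frankl-Rödl graphs. Theorems 1.3 and 1.4 place it between $\Omega(1/\gamma)$ and $O(1/\gamma^2)$.

**Outline of the method:** A level-$t$ solution can answer $t$ adaptive questions of the form "is this vertex outside the cover?", and it never says yes to both ends of an edge. Assuming it says yes often, we force it to do so.

We generate a random point in blocks of decreasing size. Before each block, we use a number of queries proportional to the dimension to estimate the direction in which a yes becomes more likely. We then bias the block in that direction. The total bias has bounded relative entropy, so in dimension $D$ it moves the point by only $O(1/\sqrt D)$. Doing this from two antipodal starting points produces an edge when $D\gg1/\delta$.

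The difficulty is that no actual set underlies the answers, and the matrix of pair probabilities need not be positive semidefinite. Fourier analysis is therefore unavailable. We use instead a second-moment calculation which involves only pair probabilities. It shows that the estimated linear terms explain almost all changes in the chance of a yes.

**Comparison to other works:** Charikar, Makarychev and Makarychev [CMM09] proved a gap of $2-\epsilon$ for polynomially many levels of the LP, using sparse instances. For Frankl-Rödl graphs, the earlier certificates we know of use the stronger Lasserre system [AG11, KOTZ16]. Kauers, O'Donnell, Tan and Zhou [KOTZ16] need degree $O(1/\gamma)$. Their argument requires $\gamma\gg1/\log m$ and does not cover the standard instances. O'Donnell and Schramm [OS19] showed that Sherali-Adams can imitate spectral certificates by summing local squares, and our Facts 5.1 and 7.1 are in that spirit.

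Steering a random point into a dense set by membership queries is the "computational concentration of measure" of Mahloujifar and Mahmoody [MM19] and of Etesami, Mahloujifar and Mahmoody [EMM20]. They treat actual sets, with polynomially many queries. Our bias is a discrete relative of the Föllmer drift (see [Leh13]), and we convert entropy into distance following Marton [Mar86] and Talagrand [Tal96].

In Theorem 1.4, the construction and the reduction to Taylor coefficients come from [BGM10], and the tensoring polynomial is Charikar's [Cha02]. Our contribution there is the proof that the coefficients are nonnegative. Hardness reductions can often be turned into integrality gaps for fixed $\epsilon$, so the main interest of Theorems 1.4 and 1.5 lies in their dependence on $\delta$, $t$ and $n$. A gap of $2-O(\sqrt{\log\log n/\log n})$ was known for SDPs with triangle or pentagonal inequalities [HMM08].

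## 2 Preliminaries

**Definition 2.1.** (*Borsuk graphs*) The graph $B^m_\delta$ has vertex set $S^{m-1}$, with the uniform measure. Vertices $x,y$ are adjacent if $x\cdot y\le-1+2\delta$, or equivalently $\|x+y\|\le2\sqrt\delta$. In the *strict* Borsuk graph they are adjacent only if equality holds.

**Definition 2.2.** (*Frankl-Rödl graphs* [FR87]) Let $(1-\gamma)m$ be an even integer. The graph $G^m_\gamma$ has vertex set $\{-1,1\}^m$, and $x,y$ are adjacent if their Hamming distance $d_H(x,y)$ equals $(1-\gamma)m$.

After normalization, the ends of every edge of $G^m_\gamma$ have inner product $-1+2\gamma$.

We use the following published results. Here $\mathrm{KL}$ denotes relative entropy, with natural logarithms.

**Fact 2.3.** *(a) [Tal96] A law $\nu$ on $\mathbb R^d$ and the standard Gaussian law $\mu$ have a coupling $(g,z)$ with $\mathbb E\|g-z\|^2\le2\,\mathrm{KL}(\nu\|\mu)$.*

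*(b) [Mar86] A law $\nu$ on $\{-1,1\}^d$ and the uniform law $\mu$ have a coupling $(g,z)$ with $\mathbb E\,d_H(g,z)\le\sqrt{d\,\mathrm{KL}(\nu\|\mu)/2}$.*

**Fact 2.4.** *[FS02] For $0<r<1$, the sphere $S^{m-1}$ can be partitioned into $(O(1)/r)^m$ cells of equal measure and diameter at most $r$.*

## 3 Strong relaxations and adaptive queries

**Definition 3.1.** A *level-$t$ solution* assigns to each set $U$ of at most $t$ vertices a distribution $\mathcal D(U)$ on vertex covers of the subgraph induced by $U$. For $U'\subseteq U$, the marginal of $\mathcal D(U)$ on $U'$ must be $\mathcal D(U')$. On the sphere, the probabilities must be Borel functions of the points.

We write $f(x)=1$ when $x$ is *outside* the cover and $f(x)=0$ otherwise. The *density* $p$ of a solution is the average of $\mathbb Ef(x)$ over the vertices, and $\mathrm{SA}_t(G)$ is the infimum of $1-p$. For $\mathrm{SA}^+_t(G)$ we also require the kernel $\mathbb Ef(x)f(y)-\mathbb Ef(x)\,\mathbb Ef(y)$ to be positive semidefinite. These are relaxations (6) and (7) of [BGM10], up to a shift of one in the level.

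To obtain finite instances, take one point from each cell of a partition as in Fact 2.4, with $r=\sqrt\delta/2$. Sending each point to its representative is a measure-preserving homomorphism from $B^m_{\delta/4}$ to the subgraph of $B^m_\delta$ induced by the representatives. Solutions pull back along this map. So Theorems 1.1 and 1.2 hold for that subgraph, with different constants.

A *procedure* tosses coins and queries at most $t$ vertices. Each query may depend on the coins and on earlier answers. The answer $f(x)$ is drawn from the local distribution of the vertices queried so far, conditioned on the earlier answers. Two adjacent vertices both receive the answer 1 with probability zero. Any random choice that is independent of the past may be regarded as a coin tossed in advance.

**Fact 3.2.** *Suppose that some of the queries are chosen using only the coins and the answers to one another. Then the joint law of the coins and these answers does not change if the other queries are omitted.*

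*Proof.* Fix the coins. The conditional probabilities telescope, so a complete sequence of answers has the probability given to it by $\mathcal D(U)$, where $U$ is the set it causes to be queried. This does not depend on the order of the queries. Hence the distinguished queries may be made first. □

In particular, if $x,y$ are determined by the coins, then the conditional expectation of $f(x)f(y)$ given the coins is the one prescribed by $\mathcal D(\{x,y\})$.

## 4 Steering a random vertex

A *scheme* describes a random vertex $X(g,\sigma)$ in terms of the following independent ingredients:

- a random parameter $\omega$, which is drawn once and omitted from the notation;
- *blocks* $g=(g_1,\dots,g_J)$, where $g_j\in\mathbb R^{d_j}$ has independent entries, and the entries of all blocks are either all standard Gaussian or all uniform signs;
- a *seed* $\sigma$.

A *completion* of $g_1,\dots,g_{j-1}$ is the vertex obtained by drawing the remaining blocks and the seed afresh. The scheme also specifies a *cloud*. This is a random tuple $(\sigma_1,\dots,\sigma_L)$, independent of everything else, in which each $\sigma_i$ has the law of the seed.

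Fix $b\in(0,1/2]$. Put $\beta=b^3/4$, $N_0=\lceil1/\beta\rceil$ and $N_j=\lceil\beta^{-1}\sqrt{d_j}\sum_i\sqrt{d_i}\,\rceil$, so that $\sum_jd_j/N_j\le\beta$.

> **Experiment Reveal**
>
> (a) Query $N_0$ independent completions of the empty sequence. Let $M$ be the average answer.
>
> (b) For $j=1,\dots,J$, query $N_j$ independent completions $X'$ of $g_1,\dots,g_{j-1}$. Let $v_j$ be the average of $f(X')g_j'$, where $g'_j$ is the $j$th block of $X'$. Then draw $g_j$.
>
> (c) Draw a cloud and query all $X(g,\sigma_i)$. Let $F$ be the average answer.

The number of queries is
$$L+O\Big(b^{-3}\big(\textstyle\sum_j\sqrt{d_j}\big)^2\Big).\tag{1}$$

For two independent completions $X',X''$ of $g_1,\dots,g_{j-1}$, put
$$\Lambda_j=\mathbb E\,[f(X')f(X'')\;g_j'\cdot g_j''].$$
Let $\Phi=\mathbb Ef(X')f(X'')$ for two independent completions of the empty sequence. The *defect* of the scheme is
$$\Delta=\mathbb EF^2-\Phi-\sum_j\Lambda_j .$$
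Finally, let $S_j=\sum_{i\le j}v_i\cdot g_i$.

**Lemma 4.1.** *In Experiment Reveal,*
$$\mathbb E[FS_J]=\sum_j\Lambda_j,\qquad \mathbb ES_J^2=\sum_j\mathbb E\|v_j\|^2\le\sum_j\Lambda_j+2\beta,\qquad \mathbb E(F-M-S_J)^2\le\Delta+3\beta .$$

*Proof.* All queried vertices are determined by the coins, so Fact 3.2 applies to each pair. A cloud vertex and a sample of round $j$ are independent completions of $g_1,\dots,g_{j-1}$. This gives $\mathbb E[F\,v_j\cdot g_j]=\Lambda_j$. In the same way $\mathbb EFM=\Phi$ and $\mathbb EM^2\le\Phi+1/N_0$.

The block $g_j$ is independent of the past and has mean zero and identity covariance. Hence $S_j$ is a martingale, $\mathbb EMS_J=0$, and $\mathbb ES_J^2=\sum_j\mathbb E\|v_j\|^2$. Separating the diagonal terms and using $|\Lambda_j|\le d_j$,
$$\mathbb E\|v_j\|^2\le(1-1/N_j)\Lambda_j+d_j/N_j\le\Lambda_j+2d_j/N_j .$$
Expanding the square proves the last claim. □

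We now bias the blocks. Let $Z_0=M+b$ and
$$Z_j=\begin{cases}Z_{j-1}+v_j\cdot g_j&\text{if }|v_j\cdot g_j|<\min\{Z_{j-1},\,1+2b-Z_{j-1}\},\\ Z_{j-1}&\text{otherwise.}\end{cases}$$
Then $0<Z_j<1+2b$. The increment is an odd function of $g_j$, so $Z_j/Z_{j-1}$ is a probability density with respect to the law of $g_j$.

> **Experiment Steer**
>
> Run Experiment Reveal, but draw each $g_j$ with density $Z_j/Z_{j-1}$.

Let $P$ and $Q$ be the laws of Reveal and Steer respectively.

**Lemma 4.2.** *Suppose $\Delta\le b^3/4$, and let $\alpha>0$.*

*(i) $Q(E,\ M\ge\alpha)\le(2/\alpha)P(E)$ for every event $E$. This remains true if the same further steps are appended to both experiments.*

*(ii) $Q(F\le b,\ M\ge\alpha)\le9b/\alpha$.*

*(iii) Experiment Steer can be run from independent coins $z_1,\dots,z_J$ with the unbiased block laws, together with further coins, so that the following holds. In the Gaussian case, $\mathbb E\sum_j\|g_j-z_j\|^2\le2\ln(2/b)$. In the case of signs, $\mathbb E\,d_H(g,z)\le\sqrt{\tfrac12\ln(2/b)\sum_jd_j}$.*

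*Proof.* Apart from the choice of blocks, every step has the same conditional law in both experiments. So $dQ/dP=Z_J/Z_0$, which proves (i).

For (ii), work under $P$ and put $R=F-M-S_J$. By Lemma 4.1, $\mathbb ER^2\le b^3$. If $\mathcal F_j$ is the history up to the choice of $g_j$, then
$$Y_j:=M+b+S_j=\mathbb E[F\mid\mathcal F_j]+b-\mathbb E[R\mid\mathcal F_j].$$
By Doob's inequality, with probability at least $1-b$ we have $|R|<b$ and $0<Y_j<1+2b$ for all $j$.

Consider the first $j$, if any, at which the second case in the definition of $Z_j$ occurs. Then $Z_{j-1}=Y_{j-1}$. By the symmetry of $g_j$, the value $Y_j$ lies outside $(0,1+2b)$ with conditional probability at least $1/2$. So such a $j$ exists with probability at most $2b$.

Therefore, outside an event of $P$-probability at most $3b$, we have $Z_J=Y_J<F+2b$. By (i), the exceptional event contributes at most $6b/\alpha$ to (ii). On the rest of $\{F\le b,\ M\ge\alpha\}$ the density $Z_J/Z_0$ is at most $3b/\alpha$.

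For (iii), let $K_j$ be the relative entropy of the conditional law of $g_j$, given the past, with respect to its unbiased law. Then
$$\mathbb E_Q\sum_jK_j=\mathbb E_Q\ln(Z_J/Z_0)\le\ln(2/b).$$
In round $j$, draw $g_j$ given $z_j$ according to the coupling of Fact 2.3. Now sum over $j$, using Cauchy-Schwarz in the case of signs. □

## 5 Borsuk graphs are solved at level $O(1/\delta)$

Fix a level-$t$ solution of density $p$ on the sphere. Let $\varphi(\rho)$ be the average of $\mathbb Ef(x)f(y)$ over pairs with $x\cdot y=\rho$, and put $\varphi=0$ outside $[-1,1]$.

**Fact 5.1.** *If $k\le\min\{t,m\}$ and $-1/k\le\rho\le1$, then $\varphi(\rho)\ge p^2-1/k$.*

*Proof.* Take $k$ unit vectors with all pairwise inner products equal to $\rho$, and rotate them at random. The average of $f$ over them has mean $p$ and second moment at most $\varphi(\rho)+1/k$. □

**The spherical scheme.** The parameters are reals $0<\eta\le w\le1/2$ and $D$, and positive integers $J,L$. Put
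$$s_j=e^{-(j-1)\eta},\qquad s=s_{J+1},\qquad h_j=s_j-s_{j+1}\ \ (j\le J),\qquad h_{J+1}=s,\qquad d_j=\lceil h_jD\rceil .$$
We assume $\eta sD\ge1$, $2L\le sD$ and $m\ge2D+1$. Then $h_jD\le d_j\le2h_jD$, and $\sum_{j\le J}\sqrt{d_j}=O(\sqrt{D/\eta})$.

The blocks are Gaussian, and $u_j=g_j/\|g_j\|$. The seed is a uniform unit vector in $\mathbb R^{d_{J+1}}$. The cloud is a uniform orthonormal $L$-frame in that space.

The parameter $\omega$ consists of a uniform orthogonal map $\mathcal O$ of $\mathbb R^m$ and a number $\theta=\theta_0+\theta_1\in[0,2w]$, with $\mathcal O,\theta_0,\theta_1$ independent. Here $\theta_0$ is uniform on $[0,\eta]$, and $\theta_1/w$ has a fixed smooth density supported in $[0,1]$. Set
$$X(g,\sigma)=\mathcal O\Big(\sqrt{1-e^{-\theta}},\ \ e^{-\theta/2}\big(\sqrt{h_1}\,u_1,\dots,\sqrt{h_J}\,u_J,\sqrt s\,\sigma\big),\ \ 0,\dots,0\Big).$$
This is a uniform point of the sphere, and
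$$X(g,\sigma)\cdot X(g',\sigma')=1-e^{-\theta}\Big(\sum_{j\le J}h_j(1-u_j\cdot u'_j)+s(1-\sigma\cdot\sigma')\Big).\tag{2}$$

The random scale $\theta$ smooths $\varphi$, which is only known to be measurable. Define
$$\chi(a)=\mathbb E\,\varphi(1-e^{-a-\theta}),\qquad \mathcal E=\frac\eta w+\frac1{w^2\eta\sqrt{sD}} .$$
The next lemma is proved in Section 9 of the Appendix.

**Lemma 5.2.** *The spherical scheme satisfies $\sum_j\Lambda_j=\chi(J\eta)-\chi(0)+O(\mathcal E)$ and $\Delta\le1/L+O(\mathcal E)$, with absolute implied constants.*

Call standard Gaussian blocks $z_1,\dots,z_J$ *regular* if $\|z_j\|^2\ge d_j/2$ for all $j$. By Chebyshev's inequality, this fails with probability at most $\sum_j8/d_j=O(\mathcal E^2)$.

*Proof. (of Theorem 1.1)* It suffices to treat the strict graph. Suppose that $p\ge\epsilon$, and set
$$\alpha=\epsilon^2/4,\qquad b=\alpha^2/100,\qquad L=\lceil8/b^3\rceil,\qquad w=1/(4L).$$
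For a small absolute constant $c$, choose $\eta\in[cwb^3/2,\ cwb^3]$ and $J$ so that $s=2\delta$. Let $D=K/\delta$, where $K=\mathrm{poly}(1/\epsilon)$ is large enough for the estimates below. Lemma 5.2 gives $\Delta\le b^3/4$. The scheme $-X$ has the same defect, since $\mathcal O$ and $-\mathcal O$ have the same law.

Run steps (a) and (b) of Experiment Steer twice, once for $X$ and once for $-X$. The two runs share $\omega$ and the coins $z_j$, and their other coins are independent. We mark the second run with tildes. Put
$$A=\sum_{j\le J}h_j(1-u_j\cdot\tilde u_j),\qquad \kappa=1-e^\theta+\frac A{2\delta}.$$

If $A\le2\delta/L$, then $|\kappa|\le1/L$. In this case there are two orthonormal $L$-frames with $\sigma_i\cdot\tilde\sigma_k=\kappa$ for all $i,k$, because the required Gram matrix has eigenvalues $1$ and $1\pm\kappa L$. Rotate them together at random and use them as the two clouds. By (2), every $X(g,\sigma_i)$ is then adjacent to every $-X(\tilde g,\tilde\sigma_k)$. If $A>2\delta/L$, use independent clouds. By (1), the whole procedure makes $\mathrm{poly}(1/\epsilon)/\delta$ queries.

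Each run on its own has the law of Experiment Steer. To see this, first omit the other run's cloud queries, by Fact 3.2. The remaining cloud is uniform and independent of the past, so it is a coin. Fact 3.2 now lets us omit the rest of the other run.

We estimate three probabilities.

First, two independent completions of the empty sequence satisfy $X'\cdot X''\le\theta+|\xi|$, where $\xi=\sum_{j\le J}h_j\,u_j'\cdot u_j''+s\,\sigma'\cdot\sigma''$. Here $\theta\le1/(2L)$ and $\mathbb E\xi^2\le1/D$. Fact 5.1 with $k=L$ gives
$$\mathbb EM\tilde M=\mathbb E\,\varphi(-X'\cdot X'')\ge\epsilon^2-1/L-4L^2/D\ge2\alpha .$$
So with probability at least $\alpha$, both $M\ge\alpha$ and $\tilde M\ge\alpha$.

Second, $\big\|u_j-z_j/\|z_j\|\big\|\le2\|g_j-z_j\|/\|z_j\|$, and likewise for $\tilde u_j$. For regular $z$ this gives
$$A\le\frac8D\sum_j\big(\|g_j-z_j\|^2+\|\tilde g_j-z_j\|^2\big).$$
By Lemma 4.2(iii) and Markov's inequality, $A>2\delta/L$ has probability $O(\mathcal E^2+L\ln(2/b)/K)$, which is at most $\alpha/2$.

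Third, by Lemma 4.2(ii), the probability that $M,\tilde M\ge\alpha$ but $F\tilde F=0$ is at most $18b/\alpha<\alpha/2$.

So with positive probability the two clouds are completely joined and each contains a vertex with answer 1. This is a contradiction. □

## 6 The value below the threshold

*Proof. (of Theorem 1.2)* The upper bound is Theorem 5.2 of [BGM10], whose construction applies to the whole sphere.

For the lower bound, let $p=1/2-\epsilon$. Since $x$ and $-x$ are adjacent,
$$\mathrm{both}(x):=1-f(x)-f(-x)$$
is the indicator that both lie in the cover. Its mean at a uniform point is $2\epsilon$. If $\|x-y\|\le2\sqrt\delta$, then $y$ is adjacent to $-x$, so
$$f(y)\le f(x)+\mathrm{both}(x).\tag{3}$$

Use the spherical scheme with $L=1$, $b=1/2$, $w=1/200$ and $D=c_1t$. Take $\eta$ to be a small constant, and choose $J$ so that $sD\in[r,2r]$ for a large constant $r$. This makes $\mathcal E$ smaller than any prescribed absolute constant. Then take $c_1$ so small that $2D+1\le t$ and Experiment Reveal makes at most $t-3$ queries. All of this is possible for $t\ge t_0$.

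Let $k=\lceil1/\sqrt{\delta D}\rceil$. We must show that $\epsilon k=\Omega(1)$, so we may assume that $\epsilon k$ is below a suitable small constant.

*Step 1: the linear terms are large.* We have $\varphi(\rho)+\varphi(-\rho)\le p$, because $f(y)+f(-y)\le1$. Fact 5.1 with 100 points therefore gives $\chi(0)\le p-p^2+0.01\le0.26$.

A random pair with inner product $1-e^{-\theta}s$ is joined by a geodesic path $x_0,x_1,\dots$ of $O(k)$ steps of length at most $2\sqrt\delta$. Each $x_i$ is uniformly distributed. By (3),
$$f(x_0)f(x_i)\le f(x_0)f(x_{i+1})+\mathrm{both}(x_{i+1}).$$
Taking expectations and summing gives $\chi(J\eta)\ge p-O(\epsilon k)\ge0.49$. Lemmas 5.2 and 4.1 now show that
$$\mathbb E[FS_J]=\sum_j\Lambda_j\ge1/5,\qquad\sum_j\mathbb E\|v_j\|^2\le2 .$$

*Step 2: a bounded shift gains a constant.* Let $\hat v_j=v_j$ if $\sum_{i\le j}\|v_i\|^2\le400$, and $\hat v_j=0$ otherwise. Put $\hat S=\sum_j\hat v_j\cdot g_j$ and $V=\sum_j\|\hat v_j\|^2\le400$. The difference $S_J-\hat S$ has second moment at most 2 and is nonzero with probability at most $1/200$. By Cauchy-Schwarz, $\mathbb E[F\hat S]\ge1/10$.

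Modify Reveal by taking $g_j=z_j+\lambda\hat v_j$, where the $z_j$ are standard Gaussian coins. The new law has density $\exp(\lambda\hat S-\lambda^2V/2)$ with respect to $P$. Since $\mathbb E_Pe^{a\hat S}\le e^{200a^2}$ for all $a$, this density equals $1+\lambda\hat S+O(\lambda^2)$ in $L^1(P)$. So there is an absolute constant $\lambda\in(0,1/100]$, independent of $\eta$ and $r$, for which the modified experiment has $\mathbb EF\ge p+\lambda/20$.

From now on we work in the modified experiment. For $0\le a\le\lambda$, put $y_a=X(z+a\hat v,\sigma)$. The point $y_0$ is uniform and determined by the coins, so
$$\mathbb E[f(y_\lambda)-f(y_0)]\ge\lambda/20 .\tag{4}$$

*Step 3: the gain is at most $O(\epsilon k)$.* Let $T=\sum_j\hat v_j\cdot z_j$ and $W_a=\exp(-aT-a^2V/2)$. Reweighting by $W_a$ gives another procedure, in which each $z_j+a\hat v_j$ is a standard Gaussian independent of the past. In that procedure $y_a$ is uniform and determined by coins. By Fact 3.2,
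$$\mathbb E[W_a\,\mathrm{both}(y_a)]=2\epsilon .\tag{5}$$

Let $\mathcal G$ be the event that $z$ is regular and $T\le T_0$. Since $\mathbb ET^2\le400$, a large constant $T_0$ and a small $\mathcal E$ ensure that $\mathcal G$ fails with probability at most $\lambda/40$.

On $\mathcal G$ we have $W_a=\Omega(1)$ and $\|z_j+a\hat v_j\|\ge\sqrt{d_j}/2$. So the curve $a\mapsto y_a$ has speed at most $40/\sqrt D$. With $a_i=i\lambda/k$, consecutive points $y_{a_i}$ are therefore within distance $2\sqrt\delta$. By (3), (4) and (5),
$$\frac\lambda{40}\le\sum_{i<k}\mathbb E\big[(f(y_{a_{i+1}})-f(y_{a_i}))\mathbf 1_{\mathcal G}\big]\le\sum_{i<k}\mathbb E[\mathrm{both}(y_{a_i})\mathbf 1_{\mathcal G}]=O(\epsilon k).$$
Each term needs only three extra queries, and the sum telescopes by Fact 3.2. □

## 7 Frankl-Rödl graphs are solved at level $O(1/\gamma^2)$

On the hypercube we replace smoothing by approximate monotonicity, which comes from the following fact.

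**Fact 7.1.** *Let $Y_{a,i}$, for $a\in\{1,2\}$ and $i\le k$, be random variables in $[-1,1]$, where $k\ge2$. Suppose that $\mathbb EY_{a,i}Y_{a,i'}=A$ for $i\ne i'$, and that $\mathbb EY_{1,i}Y_{2,i'}=B$ for all $i,i'$. Then $|B|\le A+2/k$.*

*Proof.* Each of the two group averages has second moment at most $A+2/k$. Apply Cauchy-Schwarz. □

*Proof. (of Theorem 1.3)* Suppose that $p\ge\epsilon$. After averaging the solution over the isometries of the cube, $\mathbb Ef(x)f(y)$ is a function $\varphi$ of $d_H(x,y)$. Set $\alpha=\epsilon/2$ and $b=\alpha^2/100$. Let $\nu=cb^3$ for a small absolute constant $c$, and let $L=\lceil1/\nu\rceil$ and $H=40L$. We write $x\oplus T$ for $x$ with the coordinates in $T$ flipped.

*Step 1: a range of distances on which $\varphi$ is nearly constant.* For $1\le k\le k'\le m/(2L)$ we claim that
$$\varphi(2k')\le\varphi(2k)+2\nu .\tag{6}$$
Indeed, choose pairwise disjoint sets $T_a$ of size $k'-k$ and $T_{a,i}$ of size $k$, for $a\in\{1,2\}$ and $i\le L$. Then apply Fact 7.1 to $f(x\oplus T_a\oplus T_{a,i})$.

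Let $s_0=\lfloor\gamma m/(4LH^L)\rfloor$. By the pigeonhole principle, some $s=H^is_0$ with $0\le i<L$ has $\varphi(2s)-\varphi(2Hs)\le\nu$. Put $\varphi_*=\varphi(2s)$. By (6),
$$|\varphi(q)-\varphi_*|\le3\nu\quad\text{for all even }q\in[2s,2Hs].\tag{7}$$
Here $s=\Omega_\epsilon(\gamma m)$ and $Hs\le\gamma m/(4L)$.

*Step 2: the scheme.* Let $K$ be large in terms of $\epsilon$, and let the constant $C$ of the theorem be large in terms of $K$. Put $\ell=2\lfloor\gamma^2m/(2K)\rfloor$ and $D=\lfloor m/\ell\rfloor\le2K/\gamma^2$. Since $\ell\sqrt D\le\gamma m/\sqrt K$, we can make $s/(\ell\sqrt D)$ as large as we like.

Form $D$ disjoint groups of $\ell$ coordinates. A string of $D$ signs defines a vertex by repeating each sign on its group and setting the leftover coordinates to 1.

Let $r_1=D$, $d_j=\lceil\nu r_j\rceil$ and $r_{j+1}=r_j-d_j$. Let $J$ be the first index with $\ell r_J\le2Hs$. Split the string into blocks of sizes $d_1,\dots,d_J$ and a seed of $r_{J+1}$ signs. The cloud consists of $L$ independent seeds. Call a coordinate *free* if the seed controls it. For large $K$ we have
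$$r_J\ge\nu^{-2},\qquad d_j\ge(1-2\nu)d_{j-1},\qquad Hs\le\ell r_{J+1}\le2Hs,\qquad\sum_j\sqrt{d_j}=O(\sqrt{D/\nu}).$$

*Step 3: the defect.* Let $\Psi(r)=\mathbb E\,\varphi(\ell\cdot\mathrm{Bin}(r,\frac12))$ and $\lambda(r)=\Psi(r-1)-\Psi(r)$. Take two random strings that are independent on a set of $r$ positions and equal elsewhere, and let $e',e''$ be their signs at one of those positions. Conditioning on whether $e'=e''$ shows that $\mathbb E[f(X')f(X'')e'e'']=\lambda(r)$. Thus $\Lambda_j=d_j\lambda(r_j)$ and $\Phi=\Psi(D)$.

For $1\le r'\le r\le D$ we claim that
$$|\lambda(r)|\le\lambda(r')+\nu/D .\tag{8}$$
Take sets of positions $R'\subseteq R$ of sizes $r'$ and $r$. Draw the signs outside $R$ once, those in $R\setminus R'$ once for each $a\in\{1,2\}$, and those in $R'$ once for each pair $(a,i)$ with $i\le\lceil2D/\nu\rceil$. Let $Y_{a,i}$ be the answer at the resulting vertex, multiplied by the sign at a fixed position of $R'$. This uses at most $t$ queries, and Fact 7.1 gives (8).

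By (8), $\Lambda_1+\nu d_1/D\ge0$. For $j\ge2$, summing (8) over $r_j<r\le r_{j-1}$ with $r'=r_j$ gives
$$\Lambda_j+\nu d_j/D\ge(1-2\nu)\,|\Psi(r_j)-\Psi(r_{j-1})| .$$
Hence $\sum_j\Lambda_j\ge\Psi(r_J)-\Psi(D)-3\nu$. Also $\mathbb EF^2\le\Psi(r_{J+1})+\nu$.

For $r\in\{r_J,r_{J+1}\}$, the even number $\ell\cdot\mathrm{Bin}(r,\frac12)$ lies in $[7s,2Hs]$ with probability at least $1-\nu$. So (7) gives $\Psi(r)=\varphi_*+O(\nu)$. We conclude that $\Delta\le O(\nu)\le b^3/4$.

*Step 4: clouds of a prescribed radius.* Fix $2L$ disjoint sets of $5s$ free coordinates each. For even $k\in[s,5s]$, let $T^k_i$ consist of the first $k$ elements of the $i$th set. After Experiment Reveal, draw a fresh seed $\sigma$ and let $F_k$ be the average of $f(X(g,\sigma)\oplus T_i^k)$ over $i\le L$.

Any two of the $2L$ vertices defining $F$ and $F_k$ are at an even distance of at most $2Hs$. That distance is at least $2s$ with probability at least $1-\nu$. By (7), each of $\mathbb EF^2$, $\mathbb EFF_k$ and $\mathbb EF_k^2$ equals $\varphi_*+O(\nu)$. So $\mathbb E(F-F_k)^2=O(\nu)$, and Lemma 4.2(i) gives
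$$Q(M\ge\alpha,\ F>b,\ F_k=0)=O\big(\nu/(\alpha b^2)\big).\tag{9}$$

*Step 5: finding an edge.* Let $\tau$ be a union of groups, containing no free coordinate, with $0\le(1-\gamma)m-6s-|\tau|<\ell$. It exists because $m-\ell-2Hs\ge(1-\gamma)m\ge6s$. The scheme $\tilde X=X\oplus\tau$ has the same defect as $X$, and its random vertex has the same law. Define $\tilde F_k$ for it using the sets $T^k_{L+1},\dots,T^k_{2L}$.

Run Experiment Steer for $X$ and for $\tilde X$, sharing the sample of step (a) and the coins $z_j$. By Fact 3.2, each run has the correct law. Since $\mathbb EM\ge2\alpha$, we have $M\ge\alpha$ with probability at least $\alpha$.

By Lemma 4.2(iii) and the choice of $K$, we have $\ell\,(d_H(g,\tilde g)+1)\le s$ except with probability $\alpha/4$. In that case
$$q=(1-\gamma)m-d_H\big(X(g,\sigma),\tilde X(\tilde g,\sigma)\big)$$
is an even number in $[5s,7s]$ which does not depend on $\sigma$. Choose a uniform even $k\in[2s,4s]$ and put $\tilde k=q-k$. Evaluate $F_k$ and $\tilde F_{\tilde k}$ with a common fresh seed. Every vertex used for $F_k$ is at distance exactly $(1-\gamma)m$ from every vertex used for $\tilde F_{\tilde k}$.

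Given the two runs, each of $k$ and $\tilde k$ takes any particular value with probability at most $1/s$. Summing (9) over the $O(s)$ possible values shows that the same bound holds for these random radii. Together with Lemma 4.2(ii), this gives $F_k\tilde F_{\tilde k}>0$ with probability at least
$$\alpha-\alpha/4-18b/\alpha-O\big(\nu/(\alpha b^2)\big)>0 .$$
So two adjacent vertices both receive the answer 1 with positive probability. By (1) we made $O_\epsilon(1/\gamma^2)$ queries, which is a contradiction. □

## 8 Tight bounds for the level-$t$ Sherali-Adams SDP

The construction of [BGM10] requires a certain function to have nonnegative Taylor coefficients. We prove the version that arises in even dimensions, which is enough. The proof is in Section 10 of the Appendix.

**Lemma 8.1.** *There is an absolute constant $\mu_0>0$ such that the following holds. If $t\ge1$ is an integer, $0<\mu\le\mu_0$ and $0<A\le1/(4t)$, then all Taylor coefficients at $0$ of*
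$$\Gamma_t(x)=(1-x)^{-1/2}\,\big(1+(1+\mu A)x\big)^t\,\big(1+(1-A)x\big)^{-t-1/2}$$
*are nonnegative.*

*Proof. (of Theorem 1.4)* We may assume that $\delta t$ is below a small constant. Let $a=1-2\delta$, and let $q$ be an even integer in $[\frac1{2\delta},\frac1{2\delta}+2]$. Charikar's polynomial
$$\Pi(u)=\frac{u^q+qa^{q-1}u}{1+qa^{q-1}}$$
is convex, has $\Pi(1)=1$, and is minimized at $-a$. Write its minimum as $-1+2\delta_0$. Then
$$0<2\delta_0=\frac{1+a^q+2\delta qa^{q-1}}{1+qa^{q-1}}=O(\delta).$$

Put $\zeta=4\delta_0/\mu_0$ and $\rho^2=\zeta+(1-\zeta)\delta_0=O(\delta)$. Let $x_{ij}=\Pi(u_i\cdot u_j)$. By the Schur product theorem there are unit vectors $z_i$ with $z_i\cdot z_j=\zeta+(1-\zeta)x_{ij}$. All these inner products are at least $-1+2\rho^2$, with equality on edges.

Given at most $t$ vertices, embed their vectors isometrically in $\mathbb R^{2t+2}$. Draw a uniform unit vector $w$, and set $f(i)=1$ when $w\cdot z_i>\rho$. The resulting law depends only on the Gram matrix, so these distributions are consistent. They are supported on vertex covers, because $\|z_i+z_j\|=2\rho$ on edges. The density of $w\cdot z_i$ is $O(\sqrt t)$, so $1/2-O(\rho\sqrt t)\le p\le1/2$.

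Let $\psi(\kappa)$ be the value of $\mathbb Ef(i)f(j)$ when $z_i\cdot z_j=\kappa$. The projection of $w$ onto a plane has a uniform direction, and an independent length $R$ with $\Pr[R^2>r]=(1-r)^t$. Measuring the overlap of two arcs gives
$$\psi(\kappa)=\frac1{2\pi}\,\mathbb E\Big[\mathbf 1_{R>\rho}\big(2\arccos(\rho/R)-\arccos\kappa\big)_+\Big].$$
So for $-1+2\rho^2<\kappa<1$,
$$\psi'(\kappa)=\frac1{2\pi\sqrt{1-\kappa^2}}\Big(1-\frac{2\rho^2}{1+\kappa}\Big)^t .$$

Substitute $\kappa=\zeta+(1-\zeta)x$, and let $A=2\zeta/(1+\zeta)$. Then
$$1-\kappa=(1-\zeta)(1-x),\qquad1+\kappa=(1+\zeta)\big(1+(1-A)x\big),\qquad1+\kappa-2\rho^2=(1-\zeta)(1-2\delta_0+x).$$
Thus $d\psi/dx$ is a positive multiple of $\Gamma_t(x)$, where $1+\mu A=1/(1-2\delta_0)$. We have $\mu\le4\delta_0/\zeta=\mu_0$ and $At=O(\delta t)$, so Lemma 8.1 applies. Since $\Gamma_t$ is analytic in the open unit disc,
$$\mathbb Ef(i)f(j)=\psi(\zeta)+\sum_{k\ge1}c_k\,x_{ij}^k,\qquad c_k\ge0 .$$
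This also holds when $x_{ij}=1$, by continuity and monotone convergence. By the Schur product theorem, the kernel $\mathbb Ef(i)f(j)-\psi(\zeta)$ is positive semidefinite.

Two vectors with nonnegative inner product both lie in a random hemisphere with probability at least $1/4$. So $\psi(\zeta)\ge1/4-O(\rho\sqrt t)$. Let $\pi_0=\min\{1,4\psi(\zeta)\}$. Use the solution above with probability $\pi_0$, and otherwise put every vertex in the cover. The covariance kernel becomes
$$\pi_0\big(\mathbb Ef(i)f(j)-\psi(\zeta)\big)+\pi_0\big(\psi(\zeta)-\pi_0p^2\big),$$
which is positive semidefinite. The value is $1-\pi_0p\le1/2+O(\sqrt{\delta t})$. □

For Theorem 1.5 we discretize a Borsuk graph, and then add a few coordinates to make the inner products on all edges equal.

*Proof. (of Theorem 1.5)* Partition $S^{m-1}$ as in Fact 2.4 into cells of diameter at most $1/m$. For each cell $v$, choose a vector $a_v$ of norm at most 1, within $2/m$ of every point of the cell, whose coordinates are multiples of $m^{-2}$.

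Let $r$ be the least integer for which $\delta:=(2^r-1)/m^4\ge C\log m/m$, where $C$ is a large constant. Let $G_0$ join the cells $v,v'$ when $a_v\cdot a_{v'}\le-1+\delta$. By Lévy's inequality [Led01], any two sets of measure at least $1/m$ are within distance $O(\sqrt{\log m/m})$. Applying this to a union of cells and its negative shows that independent sets of $G_0$ have density below $1/m$.

Let $q=mr2^r$. The vertices of $G$ are the pairs $(v,z)$ with $z\in[q]^r$. Put $k(v,v')=a_v\cdot a_{v'}$ for $v\ne v'$, and $k(v,v)=1$. The kernel
$$\frac1{1+\delta}\Big(k(v,v')+m^{-4}\sum_{i:\,z_i=z_i'}2^{i-1}\Big)$$
is positive semidefinite with unit diagonal. Join $(v,z)$ and $(v',z')$ when it equals $-1+2\delta/(1+\delta)$. By Theorem 1.4, $\mathrm{SA}^+_t(G)\le1/2+O(\sqrt{\delta t})$.

For an edge $vv'$ of $G_0$, the number $-1+\delta-a_v\cdot a_{v'}$ is a multiple of $m^{-4}$ in $[0,\delta]$. Its binary expansion gives a set $T\subseteq[r]$ such that $(v,z)$ and $(v',z')$ are adjacent whenever $z$ and $z'$ differ exactly on $T$.

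Let $I$ be an independent set of $G$. Call $(v,z)\in I$ *good* if for every $T\subseteq[r]$ there is some $(v,z')\in I$ with $z'$ differing from $z$ exactly on $T$. For each fixed $z$, the cells $v$ with $(v,z)$ good form an independent set of $G_0$. So the good vertices have density at most $1/m$.

Now fix $v$, $T$ and the coordinates outside $T$. If some member of $I$ in this fiber fails the condition for $T$, then every member of $I$ in the fiber agrees with it somewhere on $T$. So $I$ has density at most $r/q$ in that fiber. Summing over $T$, the members of $I$ that are not good have density at most $2^rr/q=1/m$.

The integrality gap is therefore at least
$$\frac{1-2/m}{1/2+O(\sqrt{\delta t})}\ge2-O\big(\sqrt{t\log m/m}\big).$$
Since $r=O(\log m)$, the graph has $\exp(O(m\log m))$ vertices. Take $m$ to be a small constant times $\log n/\log\log n$. □

By Theorem 1.1, a solution that survives beyond $O(1/\gamma)$ levels on $G^m_\gamma$ must use more than its vector coloring. We expect that such solutions exist, but we have no proof.

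**Conjecture 8.2.** *For every fixed $\epsilon_0>0$ and $t\le\gamma^{-2+\epsilon_0}$, we have $\mathrm{SA}_t(G^m_\gamma)\le1/2+o(1)$ as $\gamma\to0$, uniformly in $m$.*

# Appendix

## 9 The defect of the spherical scheme (proof of Lemma 5.2)

Let $\chi_1(a)=\mathbb E\,\varphi(1-e^{-a-\theta_1})$. Both $\chi$ and $\chi_1$ are obtained by averaging a $[0,1]$-valued function against the smooth density of $\theta_1$. So their first derivatives are $O(1/w)$ and their second derivatives are $O(1/w^2)$. Since $\chi(a)$ is the average of $\chi_1$ over $[a,a+\eta]$,
$$\eta\,\chi'(a)=\chi_1(a+\eta)-\chi_1(a),\qquad|\chi-\chi_1|=O(\eta/w).\tag{10}$$

Take two independent completions of $g_1,\dots,g_{j-1}$. Put $c_i=u'_i\cdot u''_i$ for $j\le i\le J$, and $c_{J+1}=\sigma'\cdot\sigma''$. These variables are independent and symmetric, with $\mathbb Ec_i^2=1/d_i$ and $\mathbb Ec_i^4\le3/d_i^2$. Let $\xi=\sum_{i=j}^{J+1}(h_i/s_j)c_i$. Then
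$$\mathbb E\xi^2\le\frac1{s_jD},\qquad\mathbb E\xi^4\le\frac3{(s_jD)^2}.$$

By (2), the inner product of the two completions is $1-e^{-\theta}s_j(1-\xi)$. Put $a_j=(j-1)\eta$. Given the blocks and seeds, averaging over $\omega$ shows that $f(X')f(X'')$ has expectation
$$\chi\big(a_j-\ln(1-\xi)\big)=\chi(a_j)+\xi\,\chi'(a_j)+O(\xi^2/w^2).\tag{11}$$
For $|\xi|\le1/2$ this is Taylor's theorem. For $|\xi|>1/2$ it follows from the bounds on $\chi$ and $\chi'$. Taking $j=1$ gives $\Phi=\chi(0)+O(1/(w^2D))$.

The lengths of Gaussian vectors are independent of their directions, and $d_j-1\le(\mathbb E\|g_j\|)^2\le d_j$. Multiply (11) by $g_j'\cdot g_j''=\|g_j'\|\,\|g_j''\|\,c_j$ and take expectations. We have
$$\mathbb Ec_j=0,\qquad\mathbb Ec_j\xi=\frac{h_j}{s_jd_j}\le\frac1{s_jD},\qquad\mathbb E|c_j|\xi^2\le\frac{\sqrt{3/d_j}}{s_jD}.$$
Since $h_j/s_j=1-e^{-\eta}$ and $d_j\le2s_jD$, it follows that
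$$\Lambda_j=(1-e^{-\eta})\,\chi'(a_j)+O\Big(\frac1{w^2\sqrt{s_jD}}\Big).$$

The errors form a geometric series with sum $O(1/(w^2\eta\sqrt{sD}))$. By (10), the main terms telescope to
$$\frac{1-e^{-\eta}}\eta\big(\chi_1(J\eta)-\chi_1(0)\big)=\chi(J\eta)-\chi(0)+O(\eta/w).$$
This proves the first claim.

Two distinct cloud vertices have inner product $1-e^{-\theta}s$, so $\mathbb EF^2\le\chi(J\eta)+1/L$. The bound on $\Delta$ follows. □

## 10 Nonnegative Taylor coefficients (proof of Lemma 8.1)

Let $\mathrm{He}_k$ be the monic Hermite polynomials for the standard Gaussian measure. We use three classical facts [Sze75]. The zeros of $\mathrm{He}_k$ are real and lie in $[-2\sqrt k,2\sqrt k]$. The polynomial satisfies $\mathrm{He}_k''(u)=u\,\mathrm{He}_k'(u)-k\,\mathrm{He}_k(u)$. Finally, Mehler's formula on the diagonal states that for $|x|<1$,
$$\sum_{k\ge0}\mathrm{He}_k(u)^2\,\frac{x^k}{k!}=\frac1{\sqrt{1-x^2}}\exp\Big(\frac{u^2x}{1+x}\Big).\tag{12}$$

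**Claim 10.1.** *For all $k\ge0$ and $0<U\le1/2$, we have $\int_0^U\mathrm{He}_k^2\le300e^4\int_U^{2U}\mathrm{He}_k^2$.*

*Proof.* Let $h(v)=\mathrm{He}_k(Uv)$ on $[0,2]$ and $W=kU^2$, so that $h''=U^2vh'-Wh$. The energy $E=h^2+h'^2/(1+W)$ satisfies
$$|E'|=\frac{|2hh'+2U^2vh'^2|}{1+W}\le2E .$$
So $E$ varies by a factor of at most $e^4$ on $[0,2]$.

Let $c(v)=(v-1)(2-v)$. Integrating by parts over $[1,2]$,
$$\int c^2h'^2=W\int c^2h^2-\int(2c'+U^2vc)\,ch'\,h\le\Big(W+\frac92\Big)\int h^2+\frac12\int c^2h'^2 .$$
Hence $\int_1^2c^2E\le10\int_1^2h^2$. Since $\int_1^2c^2=1/30$, we get $\min E\le300\int_1^2h^2$. Finally, $\int_0^1h^2\le\max E\le e^4\min E$. □

Put $y=x/(1+x)$. Then
$$\Gamma_t(x)=(1-x^2)^{-1/2}\,(1+\mu Ay)^t\,(1-Ay)^{-t-1/2}.$$
Write $1+\mu Ay=(1+\mu)-\mu(1-Ay)$ and expand by the binomial theorem. Expressing each power of $1-Ay$ as a Gamma integral gives
$$(1+\mu Ay)^t(1-Ay)^{-t-1/2}=\int_0^\infty e^{Ary}\,\mathcal P(r)\,r^{-1/2}e^{-r}\,dr,$$
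where, with $\Gamma(\cdot)$ denoting Euler's function,
$$\mathcal P(r)=\sum_{i=0}^t\binom ti\frac{(-\mu)^i(1+\mu)^{t-i}}{\Gamma(t-i+\frac12)}\,r^{t-i}.$$

We compare this with
$$\mathrm{He}_{2t}(u)=\sum_{i=0}^t\frac{(-1)^i(2t)!}{2^i\,i!\,(2t-2i)!}\,u^{2t-2i},$$
using $(2j)!=4^jj!\,\Gamma(j+\frac12)/\sqrt\pi$. The comparison shows that $\mathcal P(r)$ is a positive multiple of $\mathrm{He}_{2t}\big(\sqrt{2r(1+\mu)/\mu}\big)$. So it is a positive multiple of $\prod_{i=1}^t(r-r_i)$, with all $r_i\in[0,4\mu t]$.

Now apply (12) with $u^2=Ar$. For small $|x|$ the sum and the integral converge absolutely, as (12) at $|x|$ shows. So the $k$th Taylor coefficient of $\Gamma_t$ is a positive multiple of
$$\int_0^\infty\mathrm{He}_k(\sqrt{Ar})^2\,\prod_{i=1}^t(r-r_i)\;e^{-r}\,\frac{dr}{\sqrt r}.\tag{13}$$

The integrand is nonnegative for $r\ge4\mu t$. On $[0,4\mu t]$, the factor $\prod_i(r-r_i)e^{-r}$ has absolute value at most $(4\mu t)^t$. If $\mu\le1/8$, then on $[t,4t]$ this factor is at least $(t/2)^te^{-4t}$.

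Substitute $u=\sqrt{Ar}$ and put $U=\sqrt{At}\le1/2$. Then (13) is at least a positive multiple of
$$\int_U^{2U}\mathrm{He}_k^2-(8e^4\mu)^t\int_0^U\mathrm{He}_k^2 .$$
By Claim 10.1, this is nonnegative whenever $\mu\le\mu_0:=1/(2400e^8)$. □
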